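# Optimal rates of distributed estimation from bounded regressors corrupted by noises of unknown distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network is to estimate the parameter of heterogeneous linear models whose regressors, as well as outputs, are observed in noise. The regressors are bounded, but they need not be stationary and may be produced by feedback. The noise at each sensor is iid and is the sum of a Gaussian vector and a vector with independent components, all of unknown distribution. The entries of the parameter are nonzero, and the switching graphs are doubly stochastic and uniformly jointly strongly connected. A recursive algorithm that exchanges only estimates is proposed, and its almost sure error is bounded in terms of the normalized least eigenvalue $\lambda_n$ of the collective Gram matrix of the regressors. The error is $O(n^{-1/2}\log n)$ if $\lambda_n$ stays away from zero. It is at most $n^{-\kappa/(2\kappa+2\tau)+o(1)}$ if $\lambda_n\ge\kappa\log\log n/\log n$, where $\tau=1/2$ for sub-Gaussian noises and $\tau=1$ for noises of finite variance. It is at most $(\log n)^{-(1-2\alpha)/(2\alpha)+o(1)}$ if $\lambda_n\ge n^{-\alpha}$ with $0<\alpha<1/2$. No estimator, even a centralized one, improves either of the last two exponents for all such systems, and none is consistent for all systems with $\lambda_n\ge n^{-1/2}/\log n$.

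## 1. Introduction

A basic question about a sensor network is how little must be assumed of its data for every sensor to learn an unknown parameter. Lei and Chen [1] showed that neither independence nor stationarity of the regressors is needed: it is enough that their sample second moments converge and that the limits have a positive definite sum. For exactly observed regressors, even linear growth of the information is far more than is needed. Growth slightly faster than logarithmic suffices for least squares [2] and for its distributed version [3]. See [4] for gradient algorithms.

At the end of [1] the problem is raised for regressors corrupted by noises. Least squares is then biased, and the usual distributed remedy is to subtract the noise covariance [5, 6]. With that covariance known up to scale, centralized estimation is consistent when the information grows faster than $\sqrt n$ [7]. With unknown noise, identifiability itself is in question. For iid data it was characterized by Reiersøl [8] and, with several regressors, by Ben-Moshe [9]. Estimators are given in [9, 10, 11], and a nonparametric theory in [12]. Changes of the regressor covariance over time can also identify the parameter [13]. We know of no earlier result giving the attainable rate when the noise is unknown and the excitation is allowed to vanish.

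In this paper, sensor $i\in\mathcal V=\{1,\dots,N\}$ observes at time $k\ge1$

$$Z_{i,k}=H_{i,k}+u_{i,k},\qquad Y_{i,k}=H_{i,k}\theta^*+v_{i,k},\tag{1}$$

where $\theta^*\in\mathbb R^M$, and the row vector $H_{i,k}$ is unobserved and satisfies $\|H_{i,k}\|\le L_i$. The collective excitation is measured by

$$\lambda_n\triangleq\frac{1}{n\sum_iL_i^2}\,\lambda_{\min}\Big(\sum_{i=1}^N\sum_{k=1}^nH_{i,k}^TH_{i,k}\Big).\tag{2}$$

The conditions of [1] imply $\liminf_n\lambda_n>0$.

Under conditions C1–C3 below, we construct an algorithm that needs no instruments, no noise statistics, and no knowledge of $L_i$ or $\lambda_n$. With the excitation of [1] it has the parametric rate up to a logarithm. It remains consistent when $\lambda_n\ge n^{-\alpha}$, $\alpha<1/2$, but then the best rate that any estimator can guarantee is a power of $\log n$. Polynomial rates appear at the scale $\log\log n/\log n$, where the optimal exponent depends on the constant in front and on the tails of the noise. Thus the linear growth assumed in [1], which is very conservative for exact regressors, is nearly what a polynomial rate requires for noisy ones.

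Several tools are borrowed. Removing independent noises by differentiating the logarithm of a characteristic function is the method of [9, 10]. Positivity of moments was used to separate a Gaussian component in [14]. Gauss quadrature serves as an imitation of the normal law in [15, 16]. Logarithmic rates caused by an unknown noise variance are known in deconvolution [16, 17].

Section 2 contains the algorithm and the two theorems. Section 3 reduces the error to the growth of an information matrix, and Section 4 examines the information in blocks of observations. The upper and lower bounds are proved in Sections 5 and 6. Section 7 concludes, and the Appendix contains an interpolation lemma.

We write $m=M+1$, denote the coordinate vectors by $e_j$, and use $col\{\cdot\}$ for stacking. The product $\omega^Tz$ involves no complex conjugation. The letter $C$ denotes large constants that may change from line to line. They may depend on the system and the sample path, but not on the indices $k,l,\ell,J,r$ or on the unit vector $u$.

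## 2. Distributed estimation algorithm

### 2.1. Assumptions

Set $z_{i,k}=col\{Z_{i,k}^T,Y_{i,k}\}=s_{i,k}+\varepsilon_{i,k}$, where

$$s_{i,k}=col\{H_{i,k}^T,H_{i,k}\theta^*\},\qquad\varepsilon_{i,k}=col\{u_{i,k}^T,v_{i,k}\}.$$

Each sensor has a filtration $\{\mathcal F_{i,k}\}$. Nothing is assumed about dependence between sensors. Fix $\tau\in\{1/2,1\}$.

**C1** $H_{i,k}$ is $\mathcal F_{i,k-1}$-measurable, and $\|H_{i,k}\|\le L_i$ for a constant $L_i>0$. All entries of $\theta^*$ are nonzero.

**C2** $\varepsilon_{i,k}$ is $\mathcal F_{i,k}$-measurable, is independent of $\mathcal F_{i,k-1}$, and is distributed as $g_i+\zeta_i$. Here $g_i$ is centered Gaussian, possibly degenerate, and $\zeta_i$ is independent of $g_i$ and has independent centered components of finite variance. If $\tau=1/2$, then in addition $E\exp(a\|\zeta_i\|^2)<\infty$ for some $a>0$.

**C3** The weight matrices $W(k)=[w_{ij}(k)]$ are doubly stochastic. Their diagonal entries and their other positive entries are at least $w_0>0$. For some $B$, the union of their digraphs over any $B$ consecutive times is strongly connected.

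**Remark 1.** C3 is the network condition of [1]. The structural restrictions in C1 and C2 cannot simply be deleted, even under full excitation. Unbounded regressors may be iid Gaussian, and then $\theta^*$ need not be identifiable [8]. Next let $a,b,w$ be independent random signs. If the noise components may be arbitrarily dependent, the data $Z=a+b$, $Y=a+2b$ fit both $\theta^*=1$ and $\theta^*=2$. If zero entries are allowed, the data $Z=(w+a,w+b)$, $Y=w$ fit $\theta^*=(0,1)^T$ with $H=(w+a,w)$, and $\theta^*=(1,0)^T$ with $H=(w,w+b)$. Zero entries can be allowed when the regressor noise is known to be Gaussian (Remark 9).

### 2.2. Associated root-seeking problem

Let $\chi_i(\omega)=Ee^{\omega^T\varepsilon_{i,1}}$ and $\nabla\chi_i(\omega)=E\varepsilon_{i,1}e^{\omega^T\varepsilon_{i,1}}$. They are defined for imaginary $\omega$, and also for real $\omega$ if $\tau=1/2$. Call a function *additive* if it has the form $c(\omega)=\sum_{j=1}^mc_j(\omega_j)$ with all $c_j(0)=0$.

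By C2, $\chi_i$ is the exponential of a quadratic form times a product of functions of single coordinates. Hence, for any $b\in\mathbb R^m$, the function $c_{i,b}=b^T\nabla\chi_i/\chi_i$ is additive on any product set containing $0$ on which $\chi_i\ne0$. On such a set,

$$E\big[(b^Tz_{i,k}-c(\omega))e^{\omega^Tz_{i,k}}\mid\mathcal F_{i,k-1}\big]=\chi_i(\omega)e^{\omega^Ts_{i,k}}\big(b^Ts_{i,k}+c_{i,b}(\omega)-c(\omega)\big).\tag{3}$$

Put $b(\theta)=col\{-\theta,1\}$. The right-hand side vanishes for $b=b(\theta^*)$ and $c=c_{i,b}$. So $\theta^*$ is a root of equations that are linear in $\theta$ and in a nuisance function private to each sensor.

### 2.3. Algorithm

Divide time into blocks $K_l=\{k:2^l\le k<2^{l+1}\}$. For integers $J\ge1$ define

$$\rho_J=\begin{cases}\sqrt J,&\tau=1/2,\\ \sqrt{-1}/\log(J+2),&\tau=1,\end{cases}\qquad\nu_J=(\log(J+2))^{-J}.$$

Let $\Omega_J=\{\rho_Jp/J:p=-J,\dots,J\}^m$, and let $\mathcal C_J$ be the space of complex additive functions on $\Omega_J$. Block $l\ge1$ uses the levels $\mathcal L_l=\{J\ge1:\sqrt{\log l}\le J\le l\}$. For $\omega\in\Omega_J$, $J\in\mathcal L_l$, sensor $i$ accumulates

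$$\hat\psi_{i,l}(\omega)=2^{-l}\sum_{k\in K_l}e^{\omega^Tz_{i,k}},\qquad\hat g_{i,l}(\omega)=2^{-l}\sum_{k\in K_l}z_{i,k}e^{\omega^Tz_{i,k}}.$$

At the end of block $\ell\ge1$ it eliminates the nuisance function by regularized least squares:

$$Q_{i,\ell}(b)=\sum_{J=1}^{\ell}\nu_J\min_{c\in\mathcal C_J}\sum_{\omega\in\Omega_J}\Big(|c(\omega)|^2+\sum_{l\le\ell:\,J\in\mathcal L_l}\frac{2^l}{l^{3/2}}\big|b^T\hat g_{i,l}(\omega)-c(\omega)\hat\psi_{i,l}(\omega)\big|^2\Big).\tag{4}$$

This is a nonnegative quadratic form in $b\in\mathbb R^m$, nondecreasing in $\ell$. Set $U_{i,\ell}(\theta)=Q_{i,\ell}(b(\theta))$. Starting from arbitrary values $\theta_{i,4}$, the estimates are updated for $k\in K_{\ell+1}$ by

$$\bar\theta_{i,k}=\sum_jw_{ij}(k)\theta_{j,k},\qquad\theta_{i,k+1}=\bar\theta_{i,k}-\frac1{2k}\nabla U_{i,\ell}(\bar\theta_{i,k}).\tag{5}$$

**Remark 2.** A sensor transmits one $M$-vector per step. It stores the running sums of the current block and, for each $J$, the coefficients of a quadratic form in $(b,c)$. For fixed $M$ these are $O((\log k)^{M+2})$ numbers. The only design choice is $\tau$, and $\tau=1$ is admissible for all noises in C2.

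### 2.4. Convergence theorems

**Theorem 3.** *Assume C1–C3, and let $\theta_{i,n}$ be generated by (4)–(5). On almost every sample path the following hold for all $i\in\mathcal V$ and all $\eta>0$.*

i) *If $\liminf_n\lambda_n>0$, then $\|\theta_{i,n}-\theta^*\|=O(n^{-1/2}\log n)$.*

ii) *If $\liminf_n\lambda_n\log n/\log\log n\ge\kappa>0$, then*
$$\|\theta_{i,n}-\theta^*\|=O\big(n^{-\frac{\kappa}{2\kappa+2\tau}+\eta}\big).$$

iii) *If $\lambda_n\ge n^{-\alpha}$ for all large $n$, where $0<\alpha<1/2$, then*
$$\|\theta_{i,n}-\theta^*\|=O\big((\log n)^{-\frac{1-2\alpha}{2\alpha}+\eta}\big).$$

**Theorem 4.** *Fix $M,N,L_1,\dots,L_N,\tau$, and numbers $\kappa>0$, $0<\alpha<1/2$, $\eta>0$. Let $\hat\theta_n$ be any measurable function of the data of all sensors up to time $n$. For each statement below there is a system satisfying C1 and C2, with Gaussian noises if $\tau=1/2$, for which it holds.*

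i) *The hypothesis of Theorem 3 ii) holds a.s., and with positive probability*
$$\limsup_n\,n^{\frac{\kappa}{2\kappa+2\tau}+\eta}\|\hat\theta_n-\theta^*\|=\infty.$$

ii) *The hypothesis of Theorem 3 iii) holds a.s., and with positive probability*
$$\limsup_n\,(\log n)^{\frac{1-2\alpha}{2\alpha}+\eta}\|\hat\theta_n-\theta^*\|=\infty.$$

iii) *Almost surely $\lambda_n\ge n^{-1/2}/\log n$ for all large $n$, and with positive probability $\hat\theta_n\not\to\theta^*$.*

**Remark 5.** Suppose instead that the noise covariances are known and the fourth moments are finite. Then $\sum_{k\le n}(z_{i,k}z_{i,k}^T-s_{i,k}s_{i,k}^T-\operatorname{Cov}\varepsilon_{i,k})=O(n^{1/2+\eta})$ a.s. Centralized bias-compensated least squares therefore has errors $O(n^{-1/2+\eta})$ and $O(n^{-(1-2\alpha)/2+\eta})$ in cases ii) and iii) of Theorem 3. Theorem 4 shows that ignorance of the covariance of a Gaussian noise lowers the first exponent, and replaces $n$ by about $(\log n)^{1/\alpha}$ in the second rate.

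## 3. Global behavior of estimate sequence

Define the symmetric matrix $R_{i,\ell}$ by $u^TR_{i,\ell}u=Q_{i,\ell}(col\{u,0\})$, and put

$$\Lambda_\ell=\lambda_{\min}\Big(\sum_iR_{i,\ell}\Big).$$

Let $\mu_{i,l}$ be the empirical distribution of $\{s_{i,k}:k\in K_l\}$. It is supported on the bounded set $\mathcal S_i=\{col\{h,h^T\theta^*\}:\|h\|\le L_i\}$. For a distribution $\mu$ on $\mathcal S_i$ set $\psi_\mu(\omega)=E_\mu e^{\omega^Ts}$.

There is a deterministic $J_0\ge2$ such that, for $J\ge J_0$ and all such $\mu$, on the cube $\mathcal P_J=\rho_J[-1,1]^m$ we have

$$|\chi_i|\ge\tfrac12,\qquad\|\nabla\chi_i\|\le C^J,\qquad C^{-J}\le|\psi_\mu|\le C^J,\tag{6}$$

and the first two derivatives of $\psi_\mu$ are bounded by $C^J$. For $\tau=1$ this holds because $\rho_J$ is imaginary and tends to zero. For $\tau=1/2$ it follows from Jensen's inequality, the sub-Gaussian tails, and $\|\omega\|^2\le mJ$.

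For a unit vector $u$, with $b=col\{u,0\}$, and for $c\in\mathcal C_J$, define the misfit

$$D_J(\mu,u,c)=\max_{\omega\in\Omega_J}\Big|\frac{b^T\nabla\psi_\mu(\omega)}{\psi_\mu(\omega)}-c(\omega)\Big|.$$

**Lemma 6.** *Under C1 and C2, almost surely for every $i$:*

i) *$\sup_\ell U_{i,\ell}(\theta^*)<\infty$ and $\|R_{i,\ell}\|=o(2^\ell)$.*

ii) *For $J_0\le J\le\ell$ and any unit vector $u$, there is a single $c\in\mathcal C_J$ such that*

$$D_J(\mu_{i,l},u,c)^2\le C^J\nu_J^{-2}(1+u^TR_{i,\ell}u)\,l^{3/2}2^{-l}\quad\text{for all }l\le\ell\text{ with }J\in\mathcal L_l.\tag{7}$$

*Proof.* Drop the index $i$. Replace each summand of $\hat\psi_l$ and $\hat g_l$ by its conditional expectation given $\mathcal F_{k-1}$, and call the results $\bar\psi_l$ and $\bar g_l$. On $\Omega_J$ the summands have conditional second moments at most $C^J$. Hence $\|\bar g_l\|\le C^J$. By orthogonality of martingale differences,

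$$X_l(\omega)\triangleq|\hat\psi_l-\bar\psi_l|^2+\|\hat g_l-\bar g_l\|^2$$

has mean at most $C^J2^{-l}$. Since $\sum_J\nu_JA^J<\infty$ for every $A$, taking expectations shows that, a.s. for every integer $A\ge1$,

$$\sum_{l\ge1}\sum_{J\in\mathcal L_l}\sum_{\omega\in\Omega_J}A^J\nu_J\,2^ll^{-3/2}X_l(\omega)<\infty.\tag{8}$$

For $J\ge J_0$, averaging (3) over the block gives

$$b^T\bar g_l-c\bar\psi_l=\chi\,\big(b^T\nabla\psi_{\mu_l}-(c-c_b)\psi_{\mu_l}\big).\tag{9}$$

Take $b=b(\theta^*)$ and $c=c_b$ in (4). Then (9) vanishes and $|c_b|\le C^J$, so by (8) the levels $J\ge J_0$ contribute a bounded amount. Each level $J<J_0$ is used in only finitely many blocks. Thus $U_\ell(\theta^*)$ is bounded. Taking $c=0$ in (4) gives $\|R_\ell\|\le C2^\ell\ell^{-3/2}$. This proves i).

For ii), let $b=col\{u,0\}$ and $q=u^TR_\ell u$, and let $\hat c$ be the minimizer at level $J$. By (4) and (8), on $\Omega_J$,

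$$|\hat c|^2\le\frac q{\nu_J},\qquad|b^T\hat g_l-\hat c\hat\psi_l|^2\le\frac{q\,l^{3/2}}{\nu_J2^l},\qquad X_l\le\frac{C\,l^{3/2}}{\nu_J2^l}.$$

Hence $|b^T\bar g_l-\hat c\bar\psi_l|^2\le C(1+q)\nu_J^{-2}l^{3/2}2^{-l}$. Now (6) and (9) give (7) with $c=\hat c-c_b$. □

**Lemma 7.** *Assume C3. On any path where Lemma 6 i) holds and $\Lambda_\ell\to\infty$,*

$$\max_i\max_{k\in K_{\ell+2}}\|\theta_{i,k}-\theta^*\|^2=O(1/\Lambda_\ell).$$

*Proof.* Put $x_{i,k}=\theta_{i,k}-\theta^*$, $\bar x_{i,k}=\bar\theta_{i,k}-\theta^*$ and $V_k=\sum_i\|x_{i,k}\|^2$. Let $\ell$ be large and $k\in K_{\ell+1}$. Factoring $Q_{i,\ell}$, write $U_{i,\ell}(\theta^*+x)=\|F_ix-f_i\|^2$, where

$$F_i^TF_i=R_{i,\ell},\qquad\|F_i\|^2\le2^\ell,\qquad\|f_i\|\le C.$$

Then $x_{i,k+1}=\bar x_{i,k}-k^{-1}F_i^T(F_i\bar x_{i,k}-f_i)$. Since $\|F_i\|^2\le k$,

$$\|x_{i,k+1}\|^2\le\|\bar x_{i,k}\|^2-\frac{\|F_i\bar x_{i,k}\|^2}k+\frac Ck,\qquad\|x_{i,k+1}-\bar x_{i,k}\|^2\le\frac{2\|F_i\bar x_{i,k}\|^2+C}k.\tag{10}$$

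Double stochasticity gives $\sum_i\|\bar x_{i,k}\|^2=V_k-\sum_{i,j}w_{ij}(k)\|x_{j,k}-\bar x_{i,k}\|^2$. Therefore $V_{k+1}\le V_k-\Delta_k+C/k$, where

$$\Delta_k=\sum_{i,j}w_{ij}(k)\|x_{j,k}-\bar x_{i,k}\|^2+\frac1k\sum_i\|F_i\bar x_{i,k}\|^2.$$

Take a window $k,\dots,k+B-1$ in $K_{\ell+1}$, and let $\Delta=2^{-\ell}+\sum_{t=k}^{k+B-1}\Delta_t$. Within the window, $\|x_{j,t}-\bar x_{i,t}\|^2\le C\Delta$ whenever $w_{ij}(t)>0$, in particular for $j=i$. Also $\|x_{i,t+1}-\bar x_{i,t}\|^2\le C\Delta$ by (10). The union graph is connected, so all $x_{i,t}$ and $\bar x_{i,t}$ of the window lie within $C\sqrt\Delta$ of $x_{1,k}$. Consequently

$$2^{-\ell}\Lambda_\ell\|x_{1,k}\|^2\le2^{-\ell}\sum_i\|F_ix_{1,k}\|^2\le C\Delta.$$

As $2^{-\ell}\Lambda_\ell\le N$, we get $2^{-\ell}\Lambda_\ell V_k\le C\Delta$. Thus, for some $c_0\in(0,1/N)$,

$$V_{k+B}\le(1-c_02^{-\ell}\Lambda_\ell)V_k+C2^{-\ell}.$$

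Iterate from $k=2^{\ell+1}$, using $V_{k+1}\le V_k+C/k$ on an incomplete window. For some $c_1>0$ this yields

$$V_{2^{\ell+2}}\le e^{-c_1\Lambda_\ell}V_{2^{\ell+1}}+C/\Lambda_\ell,\qquad\max_{k\in K_{\ell+1}}V_k\le V_{2^{\ell+1}}+C/\Lambda_\ell.$$

The first inequality shows that $V_{2^\ell}$ is bounded, and then that $V_{2^{\ell+2}}\le C/\Lambda_\ell$. The second, applied to the next block, finishes the proof because $\Lambda_{\ell+1}\ge\Lambda_\ell$. □

## 4. Local properties along blocks of observations

This section is deterministic. Fix a sensor $i$, put $L=L_i$, and let $\mu,\mu'$ be distributions on $\mathcal S_i$. Fix a unit vector $u$ and set $b=col\{u,0\}$ and $\xi=b^Ts\in[-L,L]$. The constants do not depend on $\mu,\mu',u,c$. For $t\ge0$ define

$$d_0=E_\mu\xi,\qquad d_j=E_\mu\xi^{j+1}-tjE_\mu\xi^{j-1}\quad(j\ge1).\tag{11}$$

These numbers would all vanish if $\xi$ were $\mathcal N(0,t)$. We first show that a small misfit forces $\xi$ to be nearly normal, with a variance determined by $c$.

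**Lemma 8.** *Let all entries of $\theta^*$ be nonzero, $J\ge J_0$, and $D_J(\mu,u,c)\le\delta$. Put $\delta'=\delta+J^{-J/2}$.*

i) *With $t=\operatorname{Var}_\mu\xi$, we have $|d_j|\le C^Jj!\,(2/|\rho_J|)^j\delta'$ for all $j\ge0$.*

ii) *If also $D_J(\mu',u,c)\le\delta$, then $|E_\mu\xi^2-E_{\mu'}\xi^2|\le C^J\delta'$.*

*Proof.* Write $\psi=\psi_\mu$ and $G=b^T\nabla\psi/\psi$, and define

$$\Phi(\omega)=G(\omega)-\sum_{j=1}^mG(\omega_je_j),\qquad F(\omega)=\Phi(\omega)\,\psi(\omega)\prod_{j=1}^m\psi(\omega_je_j).$$

Since $c$ is additive, $|\Phi|\le(m+1)\delta$ on $\Omega_J$, so $|F|\le C^J\delta$ there. All denominators cancel in $F$. It is the Laplace transform of a signed measure whose support and total variation are bounded by constants.

Lemma 13 in the Appendix gives $\sum_\beta|F_\beta||\rho_J|^{|\beta|}\le C^J\delta'$ for its Taylor coefficients. Hence $F$ and its first two derivatives are at most $C^J\delta'$ on $\frac12\mathcal P_J$. By (6) and the quotient rule the same holds for $\Phi$. As $G$ and $\Phi$ have the same mixed derivatives,

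$$|\partial_j\partial_lG|\le C^J\delta'\quad\text{on }\tfrac12\mathcal P_J,\qquad j\ne l.$$

The form of $\mathcal S_i$ implies $\partial_mG=\sum_{l\le M}\theta_l^*\partial_lG$. So, for $j\le M$,

$$\theta_j^*\partial_j^2G=\partial_j\partial_mG-\sum_{l\le M,\,l\ne j}\theta_l^*\partial_j\partial_lG,\qquad\partial_m^2G=\sum_{l\le M}\theta_l^*\partial_m\partial_lG.\tag{12}$$

Since $\theta_j^*\ne0$, the whole Hessian of $G$ is at most $C^J\delta'$. Also $|G(0)|=|E_\mu\xi|\le\delta$, because $c(0)=0$. Taylor's formula gives

$$|G(\omega)-\nabla G(0)^T\omega|\le C^J\delta'\quad\text{on }\tfrac12\mathcal P_J.\tag{13}$$

Now $b^T\nabla G(0)=t$. Thus, for $x\in\frac12\rho_J[-1,1]$, the function

$$\psi(xb)\big(G(xb)-tx\big)=E_\mu(\xi-tx)e^{x\xi}=\sum_{j\ge0}d_jx^j/j!$$

is at most $C^J\delta'$ in modulus. Since $|d_j|\le(1+j)L^{j+1}$, Lemma 13 applies in one variable with $\rho=\rho_J/2$. It gives i).

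For ii), let $G'$ correspond to $\mu'$. Then $|G-G'|\le2\delta$ at the grid points $\rho_Je_j/J$. By (13) for both functions, $\|\nabla G(0)-\nabla G'(0)\|\le C^J\delta'$. So the two variances of $\xi$ differ by at most $C^J\delta'$. Both squared means are at most $L\delta$, and ii) follows. □

**Remark 9.** The entries of $\theta^*$ need to be nonzero only in (12). Suppose the first $M$ components of each $\zeta_i$ are known to vanish. Restrict $c_1,\dots,c_M$ in $\mathcal C_J$ to be linear. This space still contains $c_{i,b}$, so Lemma 6 is unchanged. In Lemma 8 we may take $\delta\le1$, the other case being trivial. For $j\le M$ write $c_j(x)=ax$, so that $|a|\le C^J$. Lemma 13 applied to $\psi(xe_j)(G(xe_j)-ax)/(1+|a|)$ bounds $(\partial_j^2G)(xe_j)$ by $C^J\delta'$ on $\frac12\rho_J[-1,1]$. The identity $\partial_j^2G(\omega)=\partial_j^2\Phi(\omega)+(\partial_j^2G)(\omega_je_j)$ then replaces the first part of (12). With this modification Theorem 3 holds for every $\theta^*$.

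The next lemma limits how closely a bounded variable can imitate a normal one. Its constant $1/4$ determines the exponent in Theorem 3 ii).

**Lemma 10.** *Let all entries of $\theta^*$ be nonzero. For each $\eta>0$ there is $r_0$ such that, for integers $r\ge r_0$ and all $c\in\mathcal C_{6r}$,*

$$E_\mu\xi^2\ge\frac{(1+\eta)L^2}{4r}\quad\Longrightarrow\quad D_{6r}(\mu,u,c)\ge r^{-(2\tau+\eta)r}.$$

*Proof.* Put $J=6r$ and suppose $\delta=D_J(\mu,u,c)<r^{-(2\tau+\eta)r}$. Since $|E_\mu\xi|\le\delta$, for large $r$ the variance satisfies $t\ge(1+\eta/2)L^2/(4r)$. Hence $y=\xi/\sqrt t$ obeys $|y|\le2\beta\sqrt r$, where $\beta=(1+\eta/2)^{-1/2}<1$.

Let $h_j$ be the Hermite polynomials, orthonormal under the standard normal expectation $E_0$. They satisfy $h_j'=\sqrt j\,h_{j-1}$, $\sqrt{j+1}\,h_{j+1}=yh_j-h_j'$, and $|h_j(0)|\le1$. Differentiating at zero gives

$$h_j(y)=\sum_{l\le j}a_{jl}y^l,\qquad|a_{jl}|\le2^{j/2}/\sqrt{l!}.\tag{14}$$

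By the recurrence, $\sqrt{j+1}\,E_\mu h_{j+1}(y)=\sum_{l\le j}a_{jl}t^{-(l+1)/2}d_l$. For $j\le2r$ use Lemma 8 i), $t^{-1}\le4r/L^2$ and $l!\le(2r)^l$. Since $J^{-J/2}\le r^{-3r}$, we obtain

$$\max_{1\le j\le2r+1}|E_\mu h_j(y)|\le C^r\Big(\frac r{|\rho_J|}\Big)^{2r}\delta'\le r^{2\tau r+o(r)}\big(\delta+r^{-3r}\big).\tag{15}$$

The right-hand side tends to zero faster than any exponential in $r$.

Fix an integer $q$ with $q-1>\beta q$, and set

$$P=\sum_{j=r-q+1}^rh_j,\qquad\Pi(y)=(2\beta\sqrt r-y)P(y)^2=\sum_{j=0}^{2r+1}\pi_jh_j(y).$$

The bound on $y$ gives $E_\mu\Pi(y)\ge0$. On the other hand, $yh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$, so for large $r$

$$\pi_0=E_0\Pi\le2\beta q\sqrt r-2(q-1)\sqrt{r-q}\le-1.$$

By (14) and $(E_0y^{8l})^{1/8}\le(8l)^{l/2}$ we have $(E_0h_j^8)^{1/8}\le C^j$. Hölder's inequality then yields $|\pi_j|\le(E_0\Pi^2)^{1/2}\le C^r$. Therefore

$$1\le C^r\max_{1\le j\le2r+1}|E_\mu h_j(y)|,$$

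which contradicts (15) for large $r$. □

## 5. Proof of Theorem 3

Fix a path on which Lemma 6 holds. The argument is a dichotomy. If a direction that was excited earlier is still excited, the latest block is detectably non-normal. If it is not, the change between the two blocks is detectable.

### 5.1. Growth of information

**Lemma 11.** *Let numbers $\gamma=\gamma_\ell$ and integers $p=p_\ell\le\ell$ satisfy $\ell\gamma\to\infty$ and, for some $a>0$ and all large $\ell$,*

$$\gamma\le(\log\ell)^{-1/2},\qquad2^p\gamma^2\ge\ell^a,\qquad\lambda_{2^{p+1}-1}\ge\gamma.$$

*Then, for every $\sigma>\tau$ and all large $\ell$,*

$$1+\Lambda_\ell\ge\min\big\{2^\ell\ell^{-3/2}\gamma^{\sigma/\gamma},\ \ 2^pp^{-3/2}\gamma^2\ell^{-o(1)}\big\}.\tag{16}$$

*Proof.* Choose $\eta\in(0,1)$ with $(4\tau+3\eta)(1+\eta)<4\sigma(1-\eta)$. Let $u$ be a unit eigenvector for $\Lambda_\ell$, so that $u^TR_{i,\ell}u\le\Lambda_\ell$ for all $i$. Put $n=2^{p+1}-1$. By (2), some sensor $i$ satisfies

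$$\sum_{l=0}^p2^lv_l\ge n\gamma,\qquad\text{where }v_l=E_{\mu_{i,l}}\xi^2/L_i^2\le1.$$

Since $\sum_{l=0}^p2^l2^{(p-l)/2}<4n$, there is $l\le p$ with

$$v_l\ge(1-\eta)\gamma+\tfrac\eta4\gamma\,2^{(p-l)/2}.\tag{17}$$

As $v_l\le1$, this $l$ satisfies $2^l\ge(\eta/4)^2\ell^a$.

*Case 1: $v_\ell\ge(1-\eta)\gamma$.* Let $r=\lceil(1+\eta)/(4(1-\eta)\gamma)\rceil$ and $J=6r$. The conditions on $\gamma$ give $r\to\infty$ and $J\in\mathcal L_\ell$. Also $C^J\nu_J^{-2}=r^{o(r)}$. Lemma 10 and (7), applied to block $\ell$, give

$$1+\Lambda_\ell\ge2^\ell\ell^{-3/2}r^{-(4\tau+3\eta)r}\ge2^\ell\ell^{-3/2}\gamma^{\sigma/\gamma}.$$

*Case 2: $v_\ell<(1-\eta)\gamma$.* Let $J=\lceil\log\ell/\sqrt{\log\log\ell}\rceil$. The lower bound on $l$ shows that $J\in\mathcal L_l\cap\mathcal L_\ell$. Moreover,

$$C^J\nu_J^{-2}=\ell^{o(1)},\qquad C^JJ^{-J/2}=o(1/\ell)=o(\gamma).$$

Apply (7) to blocks $l$ and $\ell$ with the same $c$, noting that $\ell^{3/2}2^{-\ell}\le l^{3/2}2^{-l}$. By (17) and Lemma 8 ii),

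$$\tfrac\eta4\gamma\,2^{(p-l)/2}\le v_l-v_\ell\le\ell^{o(1)}\big((1+\Lambda_\ell)l^{3/2}2^{-l}\big)^{1/2}+o(\gamma).$$

Absorb the last term on the left and use $l\le p$. This gives the second bound in (16). □

### 5.2. Rates of convergence

If $n\in K_{\ell+2}$, then $n/8<2^\ell\le n/4$. By Lemma 7 it remains to bound $\Lambda_\ell$ from below. The hypotheses of Lemma 11 hold for each of the following choices.

For i), take $p=\ell$ and $\gamma=(\log\ell)^{-1/2}$. Both terms in (16) are $2^\ell\ell^{-3/2-o(1)}$. Hence $\Lambda_\ell\ge2^\ell/\ell^2$ for large $\ell$.

For ii), take $0<\kappa'<\kappa$ and

$$p=\Big\lfloor\frac{\kappa'\ell}{\kappa'+\sigma}\Big\rfloor,\qquad\gamma=\frac{\kappa'\log p}{p\log2}.$$

Then $\gamma^{\sigma/\gamma}=2^{-(1+o(1))\sigma p/\kappa'}$, so both terms in (16) are $2^{(1+o(1))\kappa'\ell/(\kappa'+\sigma)}$. Let $\kappa'\uparrow\kappa$ and $\sigma\downarrow\tau$.

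For iii), take $0<\beta<1$ and $\gamma=\ell^{-\beta}$. Let $p$ be the largest integer with $2^{p+1}\le\ell^{\beta/\alpha}$. The first term in (16) is $2^{\ell-o(\ell)}$ and the second is $\ell^{\beta(1/\alpha-2)-o(1)}$. Let $\beta\uparrow1$. □

## 6. Proof of Theorem 4

### 6.1. A family of systems

We take independent sensors with identically distributed data and $L_i=1$. Multiplying the data of sensor $i$ by $L_i$ gives the general case.

Fix $a\in(0,1)$, and $a_0>0$ with $a^2+Ma_0^2<1$. At one sensor let

$$x_k=col\{\xi_k,a_0\sigma_{k,2},\dots,a_0\sigma_{k,M},0\},\qquad z_k=T(x_k+g_k)+\zeta_k.\tag{18}$$

Here $\xi_k$ is symmetric with $|\xi_k|\le a$, the $\sigma_{k,j}$ are random signs, and $g_k\sim\mathcal N(0,\mathrm I_m)$. All these variables and the $\zeta_k$ are independent.

If $\tau=1/2$, take $\zeta_k=0$. If $\tau=1$, let the components of $\zeta_k$ be iid with density

$$f(x)\propto\Big(\frac{\sin(x-1)}{x-1}\Big)^4+\Big(\frac{\sin(x+1)}{x+1}\Big)^4.$$

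The two sines have no common zero, so $f(x)$ lies between positive multiples of $(1+x^2)^{-2}$. Thus $f$ is symmetric with finite variance. It is entire, and $|f(x+w)|\le Ce^{4|w|}(1+|w|)^4f(x)$ for real $x$ and complex $w$. Cauchy's estimate with radius $j$ gives

$$|f^{(j)}(x)|\le C^{j+1}f(x).\tag{19}$$

The $m\times m$ matrix $T$ ranges over a small neighborhood $\mathcal U$ of

$$T_0=\begin{pmatrix}\mathrm I_M&0\\\mathbf 1^T&1\end{pmatrix},$$

and is partitioned in the same way. Then (18) is a system (1) with parameter $\theta(T)=(T_{21}T_{11}^{-1})^T$ and noise $Tg_k+\zeta_k$. It satisfies C1 and C2 if $\mathcal U$ is small, with the filtration generated by all regressors and the noises up to the present.

For $t\in[0,1]$ let $S_t=(1+t)e_1e_m^T-e_me_1^T$. Then $\det e^{hS_t}=1$, and

$$\frac d{dh}\theta(Te^{hS_t})^T\Big|_{h=0}=-(T_{22}-T_{21}T_{11}^{-1}T_{12})\,e_1^TT_{11}^{-1}.$$

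So, for small $\mathcal U$, as long as the curve stays in $\mathcal U$,

$$\|\theta(Te^{hS_t})-\theta(T)\|\ge h/2,\qquad h\ge0.\tag{20}$$

If $\xi_k$ were $\mathcal N(0,t)$, the law of $z_k$ would be constant along this curve. The following lemma is a quantitative form of that fact.

**Lemma 12.** *Let $d_j$ be given by (11) for $\xi=\xi_k$ and this $t$. While $Te^{hS_t}\in\mathcal U$, the Fisher information $I_k$ of $z_k$ about $h$ satisfies*

$$\sqrt{I_k}\le\sum_{j\ge0}\frac{C^{j+1}|d_j|}{(j!)^\tau},\tag{21}$$

*where $C$ does not depend on $T$, $t$, $h$ or the law of $\xi_k$.*

*Proof.* By the group property it suffices to take $h=0$. Let $\varphi$ be the standard normal density. The density of $x_k+g_k$ factors as $p(y)=p_1(y_1)\tilde p(y_2,\dots,y_M)\varphi(y_m)$, where $p_1(y)=E\varphi(y-\xi_k)$. The derivative of $p(e^{-hS_t}y)$ at $h=0$ is

$$\dot p(y)=\big[(1+t)p_1'(y_1)+y_1p_1(y_1)\big]\,\tilde p\;\varphi'(y_m).$$

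Expanding in powers of $\xi$ gives

$$(1+t)p_1'(y)+yp_1(y)=E\big[\xi\varphi(y-\xi)-t\,\partial_\xi\varphi(y-\xi)\big]=\sum_j\frac{(-1)^jd_j}{j!}\varphi^{(j)}(y).\tag{22}$$

The series converges in $L^1$, because $\int(\varphi^{(j)})^2/\varphi=j!$ and $|d_j|\le1+j$.

Let $\tau=1/2$. The invertible map $T$ does not change the information. By symmetry of $\xi_k$, $p_1\ge e^{-1/2}\varphi$. Orthogonality of the Hermite polynomials then gives

$$I_k=\int\dot p^2/p\le e^{1/2}\sum_jd_j^2/j!,$$

which implies (21).

Let $\tau=1$. Write $\mathbf f$ for the density of $\zeta_k$, and $p_0(y)=\varphi(y_1)\,\tilde p\;\varphi(y_m)$. The density of $z_k$ is $q(z)=\int p(y)\mathbf f(z-Ty)\,dy$, with derivative $\dot q(z)=\int\dot p(y)\mathbf f(z-Ty)\,dy$. Insert (22), and integrate by parts to move all derivatives onto $\mathbf f$. By (19),

$$|\dot q(z)|\le\sum_j\frac{C^{j+1}|d_j|}{j!}\int p_0(y)\mathbf f(z-Ty)\,dy.$$

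The bounded shift $\xi_kTe_1$ changes $\mathbf f$ by at most a constant factor, so the last integral is at most $Cq(z)$. This bounds $|\dot q/q|$ by the right-hand side of (21). □

We use two consequences. First, if $\xi_k$ has variance $v$, then $|d_j|\le v+jt$, so

$$I_k\le C(v+t)^2.\tag{23}$$

Second, let $t$ be small, put $r=\lfloor a^2/(4t)\rfloor$, and let $\xi_k$ have the $r$-point Gauss quadrature law for $\mathcal N(0,t)$. This law is symmetric and has the same first $2r-1$ moments as $\mathcal N(0,t)$. Its atoms are $\sqrt t$ times the zeros of $h_r$. These zeros are the eigenvalues of a tridiagonal matrix with zero diagonal and off-diagonal entries $1,\sqrt2,\dots,\sqrt{r-1}$. Hence $|\xi_k|\le2\sqrt{rt}\le a$. Since $d_j=0$ for $j\le2r-2$, (21) gives, for small $t$,

$$I_k\le C^rr^{-4\tau r}\le t^{a^3\tau/t}.\tag{24}$$

### 6.2. Choice of regressors

Let $v(k)\le a^2$ be nonincreasing. For large $k$ let it equal

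$$\frac{\kappa'\log\log k}{\log k}\ \ (\kappa'>\kappa),\qquad2k^{-\alpha},\qquad\frac2{\sqrt k\log k}$$

in cases i), ii), iii), respectively.

In cases i) and ii), $\sum_kv(k)^2=\infty$. Choose large integers $m_1<n_1<m_2<n_2<\cdots$ recursively, with

$$t_j=v(m_j),\qquad A_j=\sum_{k\le m_j}v(k)^2\ge n_{j-1},\qquad n_j=m_j+\big\lfloor A_j\,t_j^{-a^3\tau/t_j}\big\rfloor,$$

where $n_0=0$. For $m_j<k\le n_j$ give $\xi_k$ the quadrature law with variance $t_j$. At all other times let $\xi_k=\pm\sqrt{v(k)}$ with equal probabilities. In case iii) use the latter law at all times.

Let $x_k'$ consist of the first $M$ components of $x_k$. The mean of $\sum_{k\le n}x_k'x_k'^T$ is diagonal, and its diagonal entries are at least $nv(n)\to\infty$ for large $n$. By the strong law for bounded independent variables, this matrix, normalized on both sides by the square root of its mean, tends a.s. to the identity. Hence

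$$\lambda_n\ge(1-o(1))\,\lambda_{\min}(T_{11}T_{11}^T)\,v(n)\quad\text{a.s.}$$

After shrinking $\mathcal U$, the required excitation holds for every $T\in\mathcal U$.

Consider cases i) and ii), and the curves $Te^{hS_{t_j}}$. Split the times up to $n_j$ at $n_{j-1}$ and $m_j$. By (23), the first two parts carry information at most $Cn_{j-1}$ and $CA_j$. By (24), the third carries at most $NA_j$. The information in all data up to time $n_j$ is therefore at most $CA_j$.

The total variation distance along a curve is at most half the integral of the square root of the information. Hence, with $h_j=c_0A_j^{-1/2}$ and $c_0$ small, the laws of these data under $T$ and $Te^{h_jS_{t_j}}$ are at distance at most $1/2$. This holds for all large $j$ and all $T$ in a fixed smaller neighborhood $\mathcal U'$ of $T_0$. Put

$$\epsilon_j(T)=P_T\big(\|\hat\theta_{n_j}-\theta(T)\|\ge h_j/4\big).$$

By (20), an estimate cannot be closer than $h_j/4$ to both parameters. So Le Cam's two-point argument gives

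$$\epsilon_j(T)+\epsilon_j(Te^{h_jS_{t_j}})\ge\tfrac12,\qquad T\in\mathcal U'.$$

Right multiplication by a matrix of determinant one preserves Lebesgue measure. Thus $\int_{\mathcal U}\epsilon_j(T)\,dT\ge|\mathcal U'|/4$. By dominated convergence there is a $T\in\mathcal U$ with $\epsilon_j(T)\not\to0$. For this fixed system, with positive probability,

$$\|\hat\theta_{n_j}-\theta(T)\|\ge\tfrac14c_0A_j^{-1/2}\quad\text{for infinitely many }j.\tag{25}$$

In case i), $A_j=m_j^{1+o(1)}$ and $n_j=m_j^{1+a^3\tau/\kappa'+o(1)}$. The right-hand side of (25) is $n_j^{-\kappa'/(2\kappa'+2a^3\tau)+o(1)}$. Choosing $a$ near $1$ and $\kappa'$ near $\kappa$ proves i).

In case ii), $A_j=m_j^{1-2\alpha+o(1)}$ and $\log n_j=m_j^{\alpha+o(1)}$. The right-hand side of (25) is $(\log n_j)^{-(1-2\alpha)/(2\alpha)+o(1)}$, which proves ii).

In case iii) take $t=0$. By (23), the information up to any time is at most $C\sum_kv(k)^2<\infty$. The same two-point and averaging argument, with $n_j=j$ and $h_j$ equal to a small constant, proves iii). □

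## 7. Concluding remarks

Under C1–C3, a network exchanging only estimates attains the best exponents that a fusion center can guarantee with noisy regressors and unknown noise distributions. The exponents come from a balance between two sources of information. A bounded regressor can imitate Gaussian noise only for a limited time, and any change in its variance also reveals the parameter.

Several questions remain. We have not determined the factors hidden in the $o(1)$ terms, or the exact boundary of consistency near $\lambda_n=n^{-1/2}$. The results are asymptotic, and the grids grow exponentially with $M$. Colored noises, and noises whose distributions drift, are not covered.

## 8. Appendix: An interpolation lemma

**Lemma 13.** *Let $F(\omega)=\sum_\beta F_\beta\omega^\beta$ be a power series in $d$ variables with $\sum_{|\beta|=j}|F_\beta|\le A^{j+1}/j!$ for all $j\ge0$. Let $\rho\in\mathbb C$ with $0<|\rho|\le\sqrt J$, and let $\Omega=\{\rho p/J:p=-J,\dots,J\}^d$. Then, with $C$ depending only on $A$ and $d$,*

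$$\sum_\beta|F_\beta||\rho|^{|\beta|}\le C^J\Big(\max_\Omega|F|+J^{-J/2}\Big).$$

*Proof.* The terms of degree above $J$ contribute at most

$$\sum_{j>J}\frac{A^{j+1}J^{j/2}}{j!}\le Ae^{A\sqrt J}\,\frac{(A\sqrt J)^J}{J!}\le C^JJ^{-J/2}.$$

So the remaining polynomial is at most $\max_\Omega|F|+C^JJ^{-J/2}$ on $\Omega$. It coincides with its Lagrange interpolant on $\Omega$. In the variable $x=\omega/\rho$, the one-dimensional basis polynomial

$$\prod_{q\ne p}\frac{x-q/J}{(p-q)/J}$$

has coefficients whose moduli sum to at most $(2J)^{2J}/((J+p)!(J-p)!)\le(2e)^{2J}$. Take products over the $d$ coordinates and sum over the $(2J+1)^d$ nodes. □
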